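# Exact Rates for Averaged Streaming Gradient Methods on Time-dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of mini-batch stochastic gradient descent, and of its Polyak–Ruppert average, on data streams with short or long memory. The gradient noise may depend on the parameter, and no Markov or mixing structure is assumed. We bound the mean-square distance between the average and its ideal linear approximation by three terms. A matching lower bound holds for every polynomial batch schedule and every learning-rate exponent in $(0,1)$. It follows that (i) single-sample updates can reach the minimax rate even under long-range dependence, (ii) mini-batches reduce the bias caused by dependence only above an explicit critical size, and (iii) averaging is first-order efficient if and only if an explicit condition on the schedule holds.

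## 1 Introduction

When stochastic gradient descent (SGD) is run on a time series, the current iterate is correlated with the next observations. The gradients are then biased given the past, even if each is unbiased at every fixed parameter. Growing mini-batches are a natural remedy, because most of a long batch lies far from the past.

Godichon-Baggioni, Werge and Wintenberger (2023), cited below as GWW, analyse this remedy. Write $n_t$ for the batch size, $\gamma_t$ for the learning rate and $N_t$ for the number of observations used. Suppose a batch of size $n$ has gradient noise $n^{-\sigma}$ and conditional bias $n^{-\nu}$, with $\sigma\le1/2$ and $\nu\le 1$. Their root-mean-square bounds contain the term $n_t^{-\nu}$ for the last iterate and $n_t^{-(\sigma+\nu)/2}$ for the average. Neither tends to zero for constant batches. For the schedules they allow, the second is never smaller than $N_t^{-3/8}$. Under long memory ($\nu=\sigma<1/2$) it is never smaller than $N_t^{-\sigma/2}$, whereas the minimax rate is $N_t^{-\sigma}$.

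Sharper results are available under additional structure. They cover Markov chains (Durmus et al., 2022; Lauand and Meyn, 2024), rapidly $\phi$-mixing sequences (Liu et al., 2023), and additive long-memory noise (Chandak et al., 2026). To our knowledge, the exact error of the average has not been determined under a general polynomial dependence condition.

**Contributions.** We impose the dependence condition of GWW on every window of consecutive observations, and we take the gradients to be Lipschitz. The results are expressed through the *memory length* $\tau_t=n_t/\gamma_t$.

- **Convergence without growing batches.** The last iterate has error $O(\tau_t^{-\sigma})$ for every batch schedule, with no smallness condition on the dependence. A suitable learning rate gives $N_t^{-\sigma}$.
- **A sharp expansion of the average.** The average equals the mean score multiplied by minus the inverse Hessian, up to a remainder. In the biased case, the remainder has order at most
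$$\frac{\tau_t^{1-\sigma}}{N_t}+\tau_t^{-2\sigma}+\max\big\{n_t,\ \tau_t^{1/(1+\nu-\sigma)}\big\}^{-\nu}.$$
We also quantify the gain when increments of the gradient decorrelate.
- **Matching lower bounds.** This order is attained in dimension one, with strongly convex losses and Gaussian scores. Thus $\tau_t^{1/(1+\nu-\sigma)}$ is the critical batch size, and the resulting condition for efficiency is necessary and sufficient.

**Organization.** Section 2 gives the setting and Section 3 the results. Section 4 applies them to three classes of time series. Proofs are in Appendix A, and the examples are verified in Appendix B.

## 2 Setting, Assumptions, and Methods

We wish to minimize $F$ over a closed convex set $\Theta\subseteq\mathbb R^d$. Let $(\mathcal G_s)_{s\ge0}$ be a filtration and write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal G_r]$. Observation $s$ provides a loss $f_s$, whose gradient $g_s$ is a $\mathcal G_s$-measurable random continuous function. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

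### 2.1 Assumptions on the Objective: Convexity and Smoothness

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz and vanishes at an interior point $\theta^*$ of $\Theta$. For some $\mu>0$, we have $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2$ on $\Theta$.

**Assumption 2.** With $H=\nabla^2F(\theta^*)$, we have $|\nabla F(\theta)-H(\theta-\theta^*)|\le L'|\theta-\theta^*|^2$ on $\Theta$.

Together these give $H\succeq\mu I$.

### 2.2 Assumptions on the Gradients: Noise, Smoothness, and Dependence

Define the score $\xi_s$ and the parameter-dependent noise $u_s$ by
$$\xi_s=g_s(\theta^*),\qquad u_s(\theta)=g_s(\theta)-\xi_s-\nabla F(\theta).$$
A *window* is a set $I=\{r+1,\dots,r+m\}$. A subscript $I$ denotes summation over $s\in I$. An *$r$-measurable point* is a $\mathcal G_r$-measurable, $\Theta$-valued random variable with a finite fourth moment. The conditions below are required for all windows.

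**Assumption 3 (noise).** For some $\sigma\in(0,1/2]$, we have $\|\xi_I\|_4\le C_\sigma m^{1-\sigma}$.

**Assumption 4 (smoothness).** One of the following holds.

- **(a)** $\Theta=\mathbb R^d$, and $\|g_s(\theta)-g_s(\theta')\|_4\le L\|\theta-\theta'\|_4$ for all $(s-1)$-measurable points $\theta,\theta'$.
- **(b)** $\Theta$ is compact. There are random variables $L_s\ge|\xi_s|$ such that $g_s$ is $L_s$-Lipschitz and $\|(\sum_{s\in I}(L_s-L))_+\|_4\le C_\sigma m^{1-\sigma}$.

**Assumption 5 (dependence).** There are $\nu\in(0,1]$ and $B,D\ge0$ such that every $r$-measurable point $\theta$ satisfies
$$\|\mathbb E_ru_I(\theta)\|_4\le m^{1-\nu}\big(D\|\theta-\theta^*\|_4+B\big).$$
If $B>0$, we take $\sigma\le\nu$. This can always be arranged by decreasing $\sigma$.

**Assumption 6 (increments).** There are $\kappa\in[0,1]$ and $D'\ge0$ such that all $r$-measurable points $\theta,\theta'$ satisfy
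$$\|\mathbb E_r[u_I(\theta)-u_I(\theta')]\|_2\le D'm^{1-\kappa}\|\theta-\theta'\|_4.$$

**Discussion of the assumptions.** Assumptions 1 and 4 imply that, for $(s-1)$-measurable points,
$$\|u_s(\theta)-u_s(\theta')\|_2\le C\|\theta-\theta'\|_4.\tag{1}$$
Hence Assumption 6 always holds with $\kappa=0$. It serves only to record any additional decorrelation.

On a batch, Assumption 3-p of GWW with $p=4$ gives Assumption 5 with $D=D_\nu$ and $B=2B_\nu$. Our hypotheses are stronger than theirs in two respects. They concern all windows rather than only the batches, and the Lipschitz bounds compare any two points rather than one point with $\theta^*$. For a stationary stream, a bound valid for every batch size is already a bound on every window.

Some strengthening is unavoidable. A condition on batches alone allows a fixed offset to be added to every gradient when $n_t$ is constant, and the method then converges to the wrong point. In the other direction, Assumption 4(b) allows unbounded gradients, which GWW exclude for the projected average.

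### 2.3 Streaming Methods

Let $N_t=n_1+\dots+n_t$ and $I_t=\{N_{t-1}+1,\dots,N_t\}$. Starting from a $0$-measurable point $\theta_0$, set
$$\theta_t=\mathcal P_\Theta\Big(\theta_{t-1}-\frac{\gamma_t}{n_t}g_{I_t}(\theta_{t-1})\Big),\qquad \bar\theta_t=\frac1{N_t}\sum_{i=1}^tn_i\theta_{i-1},\tag{2}$$
where $\mathcal P_\Theta$ is the Euclidean projection. These are the estimates studied by GWW. They are unprojected under Assumption 4(a) and projected under Assumption 4(b).

## 3 Convergence Analysis

Put $\delta_t=\|\theta_t-\theta^*\|_2^2$ and $\bar\delta_t=\|\bar\theta_t-\theta^*\|_2^2$. We also study the remainder
$$R_t=\|\bar\theta_t-\theta^*+H^{-1}\bar\xi_t\|_2,\qquad \bar\xi_t=\frac1{N_t}\sum_{s\le N_t}\xi_s.$$
Constants $c,C>0$ may depend on the constants in the assumptions, the schedule, $\|\theta_0-\theta^*\|_4$, and the inner and outer radii of $\Theta$ about $\theta^*$. They do not otherwise depend on $d$, and they never depend on $t$.

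### 3.1 Learning Rates, Mini-batches, and the Memory Length

As in GWW, take
$$n_t=\lceil C_\rho t^\rho\rceil,\qquad \gamma_t=C_\gamma n_t^\beta t^{-\alpha},\qquad \beta\in[0,1],$$
and put $a=\alpha-\rho\beta$, so that $\gamma_t\asymp t^{-a}$. We allow all $\rho\ge0$ and $a\in(0,1]$. GWW require $\rho<1$ and $a\in(1/2,1)$.

The memory length $\tau_t=n_t/\gamma_t$ is increasing, and
$$\tau_t\asymp N_t^\lambda,\qquad \lambda=\frac{\rho+a}{1+\rho}.$$
It is the order of the number of observations over which the recursion forgets its state.

### 3.2 The Last Iterate

**Theorem 1.** Let Assumptions 1, 3, 4 and 5 hold. Suppose that $a\in(0,1)$, or that $a=1$ and $\mu\lim_t t\gamma_t>\sigma(1+\rho)$. Then, for all $t\ge1$,
$$\delta_t^{1/2}\le\|\theta_t-\theta^*\|_4\le C\tau_t^{-\sigma}.$$

**Sketch of proof.** Group the updates into blocks whose learning rates sum to a small constant. Each block acts approximately as one gradient step on a batch of order $\tau_t$. The dependence condition is therefore used at length $\tau_t$ instead of $n_t$. This blocking is the classical device of the ODE method (Benveniste et al., 1990; Gerencsér, 1992).

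**Related work.** Theorem 1 of GWW contains the bias term $B_\nu n_t^{-\nu}$. For constant batches it also requires $\mu>2D_\nu C_\rho^{-\nu}$. Both are absent here.

With $a=1$ we obtain $N_t^{-\sigma}$, which no estimator can improve in general (Appendix B). Chandak et al. (2026) prove this rate for stationary additive noise, using only second moments. Theorem 1 needs fourth moments, but allows the long-memory noise to depend on the parameter. Earlier asymptotic results under long memory are due to Anantharam and Borkar (2012) and, for linear recursions, Kouritzin and Sadeghi (2015).

### 3.3 The Averaged Iterate

Let $A_t=1$ if $B>0$, and $A_t=\tau_t^{-\sigma}$ if $B=0$. For real $m\ge1$, define
$$\psi_t(m)=\min\Big\{A_tm^{-\nu},\ \frac{m^{1-\sigma-\kappa}}{\tau_t}\Big\},\qquad \Psi_t=\max_{n_t\le m\le\max(n_t,\tau_t)}\psi_t(m).\tag{3}$$

**Theorem 2.** Let Assumptions 1–6 hold, with $a\in(0,1)$ and $\kappa\ne1-\sigma$. Then, for all $t\ge1$,
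$$\Big|\bar\delta_t^{1/2}-\|H^{-1}\bar\xi_t\|_2\Big|\le R_t\le C\Big(\frac{\tau_t^{1-\sigma}}{N_t}+\tau_t^{-2\sigma}+\Psi_t\Big).\tag{4}$$
In particular, $\bar\delta_t^{1/2}\le C(N_t^{-\sigma}+\tau_t^{-2\sigma}+\Psi_t)$. If $\kappa=1-\sigma$, the same bounds hold with $\Psi_t\log(2+t)$ in place of $\Psi_t$.

**Sketch of proof.** We start from the decomposition of Polyak and Juditsky (1992). Its difficult term is the sum of the $u_s$ along the trajectory. We freeze the trajectory on windows of dyadic lengths $m$ between $n_t$ and $\tau_t$, and compare successive lengths.

Over $m$ observations the iterate moves by $O(m^{1-\sigma}/\tau_t)$. Assumptions 5 and 6 then give two bounds on the bias at that length, and $\psi_t(m)$ is the smaller one. The splitting of each dyadic level into a conditional mean and a martingale is borrowed from the stochastic sewing lemma of Lê (2020).

**Related work.** For stationary scores with summable autocovariances,
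$$N_t\|H^{-1}\bar\xi_t\|_2^2\to\operatorname{Tr}(H^{-1}\Sigma_\infty H^{-1}),\qquad \Sigma_\infty=\sum_{k\in\mathbb Z}\mathbb E[\xi_0\xi_k^\top].$$
Thus (4) identifies the leading constant, including correlations between batches.

If $\sigma=1/2$ and $\kappa>1/2$, then $\Psi_t\le1/\tau_t$. This agrees with the bias of the order of the step size known for Markov noise (Durmus et al., 2022; Lauand and Meyn, 2024). Taking $\lambda=2/3$ then gives the remainder $N_t^{-2/3}$, which Bach and Moulines (2011) obtained for independent data. For smaller $\kappa$, the bias can be a fractional power of the step size, as we show next.

### 3.4 Matching Lower Bounds

**Theorem 3.** Fix a schedule with $a\in(0,1)$ and exponents $\sigma,\nu,\kappa$ with $\kappa\ne1-\sigma$. Fix either the case $B=0$, or the case $B>0$ with $\sigma\le\nu$. There is a problem on $\Theta=\mathbb R$ satisfying Assumptions 1–6 with these exponents such that, for all large $t$,
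$$\delta_t^{1/2}\ge c\tau_t^{-\sigma},\qquad R_t\ge c\Big(\frac{\tau_t^{1-\sigma}}{N_t}+\tau_t^{-2\sigma}+\Psi_t\Big),\qquad \bar\delta_t^{1/2}\ge c\big(N_t^{-\sigma}+\tau_t^{-2\sigma}+\Psi_t\big).$$
In this problem, every loss is $\frac12$-strongly convex and $\frac32$-smooth, and $\mathbb Eg_s(\theta)=F'(\theta)$ for every fixed $\theta$. The scores are stationary and Gaussian, and they are independent if $\sigma=1/2$.

**Sketch of proof.** Curvature of $F'$ produces the term $\tau_t^{-2\sigma}$. Zhang and Xie (2026) use an example of this kind for independent noise. For $\Psi_t$, we add a small oscillation in $\theta$ to the gradient. Its conditional mean vanishes after a lag of the order of the maximizer in (3). Its phase follows the unperturbed iterate, so the algorithm feels a persistent drift.

Call a schedule *efficient* for given exponents if $R_t=o(N_t^{-\sigma})$ on every problem with those exponents.

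**Corollary 1.** Let $a\in(0,1)$ and $\kappa\ne1-\sigma$. A schedule is efficient if and only if $\lambda>1/2$ and $\Psi_t=o(N_t^{-\sigma})$. When $B>0$, this has the following special cases.

1. If $\sigma=1/2<\nu$ and $\kappa=0$, the schedule is efficient if and only if
$$\lambda>\frac12+\frac1{4\nu}\qquad\text{or}\qquad\rho>\frac1{2\nu-1}.$$
2. If $\sigma=\nu$ and $\kappa<1-\sigma$, it is efficient if and only if $\lambda>\max\{1/2,\ \sigma/(\sigma+\kappa)\}$, whatever the value of $\rho$.

**The critical batch size.** Let $B>0$ and $\kappa=0$. The two powers in (3) cross at $\ell_t=\tau_t^{1/(1+\nu-\sigma)}$, so
$$\Psi_t\asymp\max\{n_t,\ell_t\}^{-\nu}.\tag{5}$$
For a given memory length, batches smaller than $\ell_t$ do not change the worst-case order. If $\sigma=\min\{\nu,1/2\}$, then $\ell_t\ge\tau_t^{2/3}$ for large $t$, and $n_t=o(\ell_t)$ whenever $\rho<2a$. This includes every schedule allowed by GWW. Each of them has the same worst-case order as single-sample SGD with step $s^{-\lambda}$.

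Larger batches do help. For $\nu=1$ and $\sigma=1/2$, the best remainder with single samples is $N_t^{-4/7}$, attained at $\lambda=6/7$. With $\lambda=2/3$ and $\rho\uparrow2$, the exponent approaches $2/3$.

**Behavior under long-range dependence.** Let $B>0$ and $\nu=\sigma<1/2$. If $\kappa=0$, averaging does not improve the worst-case rate of the last iterate. Any $\kappa>0$ makes some schedules efficient. If $\kappa=\sigma$, the best remainder is $N_t^{-2\sigma/(1+\sigma)}$, attained at $\lambda=1/(1+\sigma)$.

**Behavior without bias.** A dependence term is needed even when $B=0$. Take $n_t=1$, $\alpha=2/3$, $\sigma=1/2$, $\nu=1/4$ and $\kappa=0$. Theorem 3 gives $\bar\delta_t^{1/2}\ge cN_t^{-4/9}$. The example satisfies the hypotheses of GWW with $B_\nu=0$ and with $D_\nu$ as small as desired. The displayed statement of their Theorem 2 has no such term. It must therefore be read together with the additional dependence term that their appendix retains.

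## 4 Examples

In each example the data are stationary, $\nabla F=\mathbb Eg_s$, and $F$ satisfies Assumptions 1 and 2.

### 4.1 Linear Processes

Let $Z_s=\sum_{j\ge0}c_j\epsilon_{s-j}$, where the innovations are i.i.d., centered, and have four moments. Suppose $|c_j|\le C(1+j)^{-\nu-1/2}$ with $\nu\in(0,1)\setminus\{1/2\}$. Let $g_s(\theta)=g(\theta,Z_s)$ on $\Theta=\mathbb R^d$, with $g$ jointly Lipschitz.

The assumptions hold with $\sigma=\min\{\nu,1/2\}$ and $\kappa=0$. No mixing property is needed. For $\nu>1/2$, single-sample averaging is efficient whenever $1/2+1/(4\nu)<\alpha<1$.

### 4.2 Least Squares and Autoregression

Let $U_s=(X_s,Y_s)$ and $g_s(\theta)=X_s(X_s^\top\theta-Y_s)$, with $\Theta$ compact. Suppose that
$$\Big\|\sum_{s\in I}\big(U_sU_s^\top-\mathbb E[U_sU_s^\top]\big)\Big\|_4\le Cm^{1-\sigma}.\tag{6}$$
Then the assumptions hold with $\nu=\kappa=\sigma$. The regression model may be misspecified.

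For Gaussian data with covariances $O(k^{-2\sigma})$ and $\sigma<1/2$, the choice $\lambda=1/(1+\sigma)$ gives $R_t=O(N_t^{-2\sigma/(1+\sigma)})$. For a stable AR(1) process whose i.i.d. innovations have eight moments, $\lambda=2/3$ gives $R_t=O(N_t^{-2/3}\log N_t)$.

### 4.3 Slowly Mixing Sequences

Suppose the data are $\phi$-mixing with $\phi(k)=O(k^{-\nu})$ for some $\nu\in(1/2,1)$. Let the gradients be uniformly bounded and uniformly Lipschitz on a compact $\Theta$. The assumptions hold with $\sigma=1/2$ and $\kappa=\nu$. Thus $\lambda=2/3$ gives $R_t=O(N_t^{-2/3})$, even with single samples.

Liu et al. (2023) prove a central limit theorem for a method with two trajectories and growing batches. For polynomial mixing, their Remark 1 asks for an exponent above 16. They also treat non-smooth losses and the bootstrap, which we do not.

## 5 Conclusions and Future Work

The memory length governs the last iterate. The average carries a further bias $\Psi_t$, whose exact order determines when batching helps and when averaging is efficient.

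**Future perspectives.** The bounds are sharp in $t$, but their constants have not been optimized. The example attaining $\Psi_t$ depends on the schedule, and its losses are not stationary. A stationary example would be of interest. We also leave open the logarithm at $\kappa=1-\sigma$, and the possible gain when $B>0$ and Assumption 3 holds with some $\sigma>\nu$.

## A Proofs

Translate so that $\theta^*=0$, and put $e_t=\|\theta_t\|_4$. Write (2) as
$$\theta_i=\theta_{i-1}-\tau_i^{-1}g_{I_i}(\theta_{i-1})+K_i,$$
where $K_i$ is the correction made by the projection.

Under Assumption 4(a), $K_i=0$ and $e_i\le(1+L\gamma_i)e_{i-1}+C_\sigma\gamma_i$. Under Assumption 4(b), $e_i\le C$ and $\|K_i\|_4\le C\gamma_i$. Any fixed number of initial steps can therefore be absorbed into the constants.

Set $\eta_s=1/\tau_i$ for $s\in I_i$. This sequence is non-increasing, so summation by parts gives
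$$\sum_{s=r+1}^{r+m}\eta_sx_s=\sum_{k=1}^m\beta_k\sum_{s=r+1}^{r+k}x_s,\qquad \beta_k\ge0,\quad\sum_k\beta_k=\eta_{r+1}.\tag{7}$$

### A.1 The Recursion over One Block

For $p<q$, define
$$\Gamma=\sum_{i=p+1}^q\gamma_i,\qquad m=N_q-N_p,\qquad\omega=\frac{m^{1-\sigma}}{\tau_{p+1}},\qquad w=\Gamma e_p+\omega.$$
In this subsection and the next, unmarked sums run over $p<i\le q$ or $N_p<s\le N_q$. We have
$$\theta_q-\theta_p=-\sum_s\eta_sg_s(\theta_p)+\mathcal E+K,\tag{8}$$
where $K=\sum_iK_i$ and $\mathcal E=\sum_i\tau_i^{-1}[g_{I_i}(\theta_p)-g_{I_i}(\theta_{i-1})]$.

**Lemma 1.** Let Assumptions 1, 3 and 4 hold. If $L\Gamma\le1/2$, then
$$\|\theta_q-\theta_p\|_4\le Cw,\qquad\|\mathcal E\|_4\le C(\Gamma w+\omega),$$
$$\|\langle\theta_p,K\rangle_+\|_2\le Cw^2,\qquad\Big\|\sum_i|K_i|\Big\|_2\le C(e_p+\omega)^2.$$

*Proof.* Under Assumption 4(a), let $v=\max_{p\le j\le q}\|\theta_j-\theta_p\|_4$. By (7),
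$$v\le C_\sigma\omega+L\Gamma(e_p+v).$$
Hence $v\le Cw$. Also $\|\mathcal E\|_4\le L\Gamma v$, and all $K_i$ vanish.

Under Assumption 4(b), choose $r_0,r_1>0$ with $\{|\theta|\le r_0\}\subseteq\Theta\subseteq\{|\theta|\le r_1\}$. Put
$$M=\max_{k\le m}\Big|\sum_{s=N_p+1}^{N_p+k}\eta_s\xi_s\Big|,\qquad Z=\Big(\sum_s\eta_s(L_s-L)\Big)_+.$$
Then $\sum_s\eta_sL_s\le L\Gamma+Z$, and (7) gives $\|Z\|_4\le C_\sigma\omega$.

Every initial segment of a window is a disjoint union of dyadic subwindows, with at most one of each length. Consequently
$$\|M\|_4\le\tau_{p+1}^{-1}\sum_{2^j\le m}(m/2^j)^{1/4}C_\sigma2^{j(1-\sigma)}\le C\omega.$$
Set $Y=M+r_1Z$ and $W=L\Gamma|\theta_p|+Y$. Then $\|Y\|_4\le C\omega$ and $\|W\|_4\le Cw$.

Let $\mathcal A$ be the event that some $K_i$ in the block is nonzero. Let $j_1$ be the first such index, with $j_1=q$ outside $\mathcal A$. Define
$$V=\max_{p<j\le q}|\theta_j-\theta_p|,\qquad \tilde V=\max_{p<j\le j_1}|\theta_j-K_j-\theta_p|.$$
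No correction occurs before $j_1$, and $|g_s(\theta)-\xi_s|\le L_s|\theta|$. Therefore
$$\tilde V\le M+L\Gamma(|\theta_p|+\tilde V)+r_1Z,$$
which gives $\tilde V\le2W$. Outside $\mathcal A$, this says $V\le2W$.

On $\mathcal A$, the point $\theta_{j_1}-K_{j_1}$ lies outside $\Theta$. Thus $r_0\le|\theta_p|+2W\le2(|\theta_p|+Y)$, and so
$$(L\Gamma+Z)\mathbf 1_{\mathcal A}\le C\min\{W,\ (|\theta_p|+Y)^2\}.$$
Both $V$ and $\sum_i|K_i|$ are at most the total length of the unprojected steps. That length is at most $(1+r_1)(L\Gamma+Z)$. Hence
$$V\le CW,\qquad \sum_i|K_i|\le C\min\{W,\ (|\theta_p|+Y)^2\}.$$
This proves the first and fourth bounds. The second follows from $|\mathcal E|\le(L\Gamma+Z)V\le L\Gamma V+2r_1Z$.

Finally, $0\in\Theta$ implies $\langle K_i,\theta_i\rangle\le0$. Therefore $\langle\theta_p,K\rangle\le V\sum_i|K_i|\le CW^2$, which proves the third. ∎

### A.2 Proof of Theorem 1

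Fix $\mu'\in(0,\mu)$. If $a=1$, choose it so that $\mu'\lim t\gamma_t>\sigma(1+\rho)$. Consider a block with $\varepsilon\le\Gamma\le2\varepsilon$, where $\varepsilon\le\min\{1/2,1/(4L)\}$ will be chosen below.

Put $\omega'=m^{1-\nu}/\tau_{p+1}$. Since $\sigma\le\nu$ when $B>0$, we have $B\omega'\le B\omega$. By (7) and Assumptions 3 and 5,
$$\Big\|\mathbb E_{N_p}\sum_s\eta_sg_s(\theta_p)-\Gamma\nabla F(\theta_p)\Big\|_4\le C(\omega+\omega'e_p).$$
Apply the inequality
$$|x+\Delta|^4\le|x|^4+4|x|^2\langle x,\Delta\rangle+8|x|^2|\Delta|^2+3|\Delta|^4$$
with $x=\theta_p$ and $\Delta=\theta_q-\theta_p$. Using (8), Assumption 1, Lemma 1 and Hölder's inequality, we obtain
$$e_q^4\le(1-4\mu\Gamma)e_p^4+C\big[e_p^3(\omega+\omega'e_p+\Gamma w)+e_p^2w^2+w^4\big].$$
Young's inequality then gives
$$e_q^4\le(1-4\mu\Gamma+C\Gamma^2+C\omega')e_p^4+C_\varepsilon\omega^4,$$
where only $C_\varepsilon$ depends on $\varepsilon$.

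Since $\gamma_i\ge c/i$ and $\Gamma\le1$, we have $q\le Cp$. Also $m\le\Gamma\tau_q$. Hence $\omega\le C\tau_q^{-\sigma}$ and $\omega'\le C\tau_q^{-\nu}$. Choose $\varepsilon$ small and then $p_0$ large. For $p\ge p_0$,
$$e_q^4\le \exp(-4\mu'\Gamma)\,e_p^4+C\tau_q^{-4\sigma}.$$

As $p\to\infty$, the quantity $\log(\tau_q/\tau_p)$ is $o(1)$ if $a<1$. If $a=1$, it equals $(1+\rho)\Gamma/\lim t\gamma_t+o(1)$. After increasing $p_0$, there is therefore $\vartheta<1$ such that
$$\tau_q^{4\sigma}e_q^4\le\vartheta\,\tau_p^{4\sigma}e_p^4+C.$$
Because $\gamma_i\to0$ and $\sum\gamma_i=\infty$, the indices after $p_0$ can be partitioned into such blocks. The theorem follows at their endpoints by iteration, and inside them by Lemma 1. ∎

We will also need the following consequence. For $T\le p<q\le2T$,
$$\|\theta_q-\theta_p\|_4\le C\frac{(N_q-N_p)^{1-\sigma}}{\tau_T}.\tag{9}$$
Indeed, $\Gamma\asymp m/\tau_T$. If $L\Gamma\le1/2$, then $m\le C\tau_T$, and Lemma 1 gives (9). Otherwise $m\ge c\tau_T$, and the bound $e_p+e_q\le C\tau_T^{-\sigma}$ suffices.

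### A.3 Proof of Theorem 2

The hypotheses of Theorem 2 are in force throughout this subsection.

**Lemma 2.** Let $1\le m\le\tau_T$ and $v=m^{1-\sigma}/\tau_T$. Let $I$ be a window of length at most $C_1m$ that starts at $r+1$. Suppose the $r$-measurable points $\theta,\theta'$ satisfy
$$\|\theta\|_4,\ \|\theta'\|_4\le C_1\tau_T^{-\sigma},\qquad\|\theta-\theta'\|_4\le C_1v.$$
Then, with $C$ depending also on $C_1$, the variable $X=u_I(\theta)-u_I(\theta')$ satisfies
$$\|\mathbb E_rX\|_2\le Cm\psi_T(m),\qquad\|X\|_2^2\le Cm^2v\,\psi_T(m).$$

*Proof.* Assumption 5 bounds $\|\mathbb E_rX\|_2$ by $CA_Tm^{1-\nu}$. Assumption 6 bounds it by $Cm^{1-\kappa}v$. The smaller of these gives the first claim. The same argument applies to every final segment of $I$, conditioned on the past of that segment.

Put $x_s=u_s(\theta)-u_s(\theta')$. By (1), $\|x_s\|_2\le Cv$. Thus
$$\|X\|_2^2=\sum_{s\in I}\|x_s\|_2^2+2\sum_{s\in I}\mathbb E\Big\langle x_s,\ \mathbb E_s\sum_{s'\in I,\,s'>s}x_{s'}\Big\rangle\le Cmv^2+Cm^2v\,\psi_T(m).$$
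Since $v\le\tau_T^{-\sigma}\le CA_T$ and $\nu,\kappa\le1$, we have $v\le Cm\psi_T(m)$. The second term therefore absorbs the first. ∎

**Lemma 3.** If $\kappa\ne1-\sigma$ and $1\le T<T'\le2T$, then
$$\Big\|\sum_{i=T+1}^{T'}u_{I_i}(\theta_{i-1})\Big\|_2\le C\big(\tau_T^{1-\sigma}+N_T\Psi_T\big).$$
If $\kappa=1-\sigma$, the same holds with $\Psi_T\log(2+T)$ in place of $\Psi_T$.

*Proof.* We may take $T$ so large that $1\le1/\gamma_T\le T$. Put $m_j=2^jn_T$, and let $J$ be the largest integer with $m_J\le\tau_T$. For $0\le j\le J$, define
$$p_j(i)=T+2^j\Big\lfloor\frac{i-1-T}{2^j}\Big\rfloor,\qquad S_j=\sum_{i=T+1}^{T'}u_{I_i}(\theta_{p_j(i)}).$$
The sum to be bounded is $S_0=\sum_{j<J}(S_j-S_{j+1})+S_J$.

Split the indices into consecutive groups of $2^j$ batches, the last possibly shorter. The sums $S_j$ and $S_{j+1}$ agree on the odd-numbered groups. An even-numbered group that starts after batch $p$ and covers the window $I$ contributes
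$$u_I(\theta_p)-u_I(\theta_{p-2^j})$$
to their difference. By Theorem 1 and (9), Lemma 2 applies to this term with $m=m_j$.

Lemma 2 also applies to each group in $S_J$, with $m=m_J$ and $\theta'=0$. This uses $u_s(0)=0$ and $m_J\asymp\tau_T$.

At level $j$ there are at most $CN_T/m_j$ terms $X$, on disjoint windows. Each is measurable at the end of its window, so the centered terms $X-\mathbb E_rX$ are orthogonal. The sum at level $j$ therefore has $L^2$ norm at most
$$CN_T\psi_T(m_j)+C\Big(N_T\psi_T(m_j)\frac{m_j^{2-\sigma}}{\tau_T}\Big)^{1/2}\le C\Big(N_T\psi_T(m_j)+\frac{m_j^{2-\sigma}}{\tau_T}\Big).$$
The last terms sum over $j$ to at most $C\tau_T^{1-\sigma}$.

If $\kappa\ne1-\sigma$, then $\psi_T$ is the minimum of two non-constant powers. The sum $\sum_j\psi_T(m_j)$ then splits into at most two geometric sums, and is at most $C\Psi_T$. If $\kappa=1-\sigma$, use $J+1\le C\log(2+T)$. ∎

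*Proof of Theorem 2.* Multiplying the recursion by $\tau_i$ and summing gives
$$\begin{aligned}N_t(H\bar\theta_t+\bar\xi_t)={}&\sum_{i\le t}\tau_i(\theta_{i-1}-\theta_i)-\sum_{i\le t}n_i\big[\nabla F(\theta_{i-1})-H\theta_{i-1}\big]\\&+\sum_{i\le t}\tau_iK_i-\sum_{i\le t}u_{I_i}(\theta_{i-1}).\end{aligned}\tag{10}$$
We bound the four sums in $L^2$.

*First sum.* It equals
$$\tau_1\theta_0-\tau_t\theta_t+\sum_{i<t}(\tau_{i+1}-\tau_i)\theta_i.\tag{11}$$
Since $e_i\le C\tau_{i+1}^{-\sigma}$, comparison with $\int_0^{\tau_t}x^{-\sigma}dx$ bounds its norm by $C\tau_t^{1-\sigma}$.

*Second sum.* Assumption 2 and Theorem 1 give the bound $C\sum_{i\le t}n_i\tau_i^{-2\sigma}$. The summand has order $i^{\rho-2\sigma(\rho+a)}$, and this exponent is at least $-a>-1$. The bound is therefore at most $CN_t\tau_t^{-2\sigma}$.

*Third sum.* Use the blocks of Section A.2. Each contains at least $\varepsilon\tau_p$ observations. By Lemma 1, a block contributes at most
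$$C\tau_q^{1-2\sigma}\le C\sum_{p<i\le q}n_i\tau_i^{-2\sigma}.$$
The block containing $t$ ends before $Ct$. The total is again at most $CN_t\tau_t^{-2\sigma}$.

*Fourth sum.* Apply Lemma 3 with $T=1,2,4,\dots$ and $T'=\min\{2T,t\}$. By (3), $\Psi_T$ has the order of a power of $T$. Hence $\tau_T^{1-\sigma}+N_T(\tau_T^{-2\sigma}+\Psi_T)$ has the order of a positive power of $T$. Its sum over dyadic $T\le t$ is at most a constant times its value at $t$.

Dividing (10) by $N_t$ and using $H\succeq\mu I$ proves the bound on $R_t$. The remaining claims follow from the triangle inequality, Assumption 3, and $\tau_t\le CN_t$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

We use one elementary fact. Suppose $b_t>0$ has the order of a power of $t$. Then, from any starting value,
$$x_t=(1-\gamma_t)x_{t-1}+\gamma_tb_t\quad\Longrightarrow\quad x_t\asymp b_t\ \text{ for large }t.\tag{12}$$
For an exact power, the ratio $r_t=x_t/b_t$ satisfies $r_t=(1-\gamma_t+o(\gamma_t))r_{t-1}+\gamma_t$, because $t\gamma_t\to\infty$. Hence $r_t\to1$. The general case and the corresponding one-sided statements follow by comparison.

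**Step 1: a Gaussian reference problem.** Let $(\epsilon_s)_{s\in\mathbb Z}$ be i.i.d. standard normal variables generating $(\mathcal G_s)$. Define
$$\zeta_s=\sum_{j\ge0}\pi_j\epsilon_{s-j},\qquad\sum_{j\ge0}\pi_jx^j=(1-x)^{\sigma-1/2}.$$
If $\sigma=1/2$, then $\zeta_s=\epsilon_s$. Otherwise $\pi_j\asymp(j+1)^{-1/2-\sigma}$, and the lag-$k$ covariance has order $(k+1)^{-2\sigma}$ (Hosking, 1981). In both cases,
$$\pi_j\ge0,\qquad\sum_{j\le k}\pi_j\asymp(k+1)^{1/2-\sigma},\qquad\|\zeta_I\|_4\asymp\|\zeta_I\|_2\asymp m^{1-\sigma}.$$

Let $y_t$ be the iterate for $g_s(\theta)=\theta-\zeta_s$, started at $y_0=0$. Take $p$ large and $q>p$ with $\sum_{p<i\le q}\gamma_i\le2$. Each $\zeta_s$ with $N_p<s\le N_q$ enters $y_q$ with a coefficient at least $c/\tau_q$. Hence, for $0\le k<N_q-N_p$, the coefficient of $\epsilon_{N_q-k}$ is at least $c(k+1)^{1/2-\sigma}/\tau_q$. Summing squares gives
$$\|y_q-\mathbb E_{N_p}y_q\|_2\ge c\frac{(N_q-N_p)^{1-\sigma}}{\tau_q}.\tag{13}$$

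Take $q=t$ and $p=t-\lceil1/\gamma_t\rceil$. Together with Theorem 1, this gives $\|y_t\|_2\asymp\tau_t^{-\sigma}$.

By (10), $N_t(\bar y_t-\bar\zeta_t)$ equals (11) with $y$ in place of $\theta$. Its norm is therefore at most $C\tau_t^{1-\sigma}$. Applying the $L^2$ contraction $\mathrm{Id}-\mathbb E_{N_p}$ and using (13) shows that its norm is at least
$$c\tau_t^{1-\sigma}-C(\tau_t-\tau_p)\tau_t^{-\sigma}.$$
Since $\tau_p/\tau_t\to1$ and $\tau_t=o(N_t)$, we conclude that, for large $t$,
$$\|y_t\|_2\asymp\tau_t^{-\sigma},\qquad\|\bar y_t-\bar\zeta_t\|_2\asymp\frac{\tau_t^{1-\sigma}}{N_t},\qquad\|\bar y_t\|_2\asymp N_t^{-\sigma}.\tag{14}$$

We now construct two perturbations of the form
$$g_s(\theta)=\theta-\zeta_s-\varphi_i(\theta)\quad(s\in I_i),\qquad\varphi_i(0)=0,\qquad\theta_0=0.$$
In both, $\xi_s=-\zeta_s$ and $H=1$. The difference $d_i=\theta_i-y_i$ satisfies
$$d_i=(1-\gamma_i)d_{i-1}+\gamma_i\varphi_i(\theta_{i-1}).\tag{15}$$
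We will show that, for large $t$,
$$\|d_t\|_2\le Cb_t,\qquad\mathbb Ed_t\ge cb_t,\tag{16}$$
first with $b_t=\tau_t^{-2\sigma}$ and then with $b_t=\Psi_t$.

**Step 2: the curvature term.** Take $\varphi_i(\theta)=\varphi(\theta)=(1-\cos\theta)/2$ and $F'(\theta)=\theta-\varphi(\theta)$. Then $F''\in[1/2,3/2]$ and $u_s=0$, so all the assumptions hold.

Theorem 1 gives $\|\varphi(\theta_t)\|_2\le C\tau_t^{-2\sigma}$. By (12) and (15), $\|d_t\|_2\le C\tau_t^{-2\sigma}$. Then (14) gives $\mathbb E\theta_t^2\ge c\tau_t^{-2\sigma}$. Consequently, for large $t$,
$$\mathbb E\varphi(\theta_t)\ge\tfrac14\mathbb E\theta_t^2-\tfrac1{48}\mathbb E\theta_t^4\ge c\tau_t^{-2\sigma}.$$
Taking expectations in (15) proves (16) with $b_t=\tau_t^{-2\sigma}$.

**Step 3: the dependence term.** Take $F(\theta)=\theta^2/2$. Let $m_i^*$ be the maximizer in (3). If $\kappa>1-\sigma$, it is $n_i$. Otherwise it is the point of the allowed interval nearest to the crossing of the two powers. In either case, $m_i^*$ has the order of a power of $i$.

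Put $h_i=\Psi_i(m_i^*)^\kappa$. For large $i$,
$$h_i\le\frac{(m_i^*)^{1-\sigma}}{\tau_i}\le\tau_i^{-\sigma},\qquad\Psi_i\le A_i(m_i^*)^{-\nu}.\tag{17}$$
Set $p_i=i-1-\lceil m_i^*/n_i\rceil$. For large $i$, we have $p_i\ge i/2$ and
$$N_{i-1}-N_{p_i}\asymp N_i-N_{p_i}\asymp m_i^*.$$
Split $y_{i-1}=y_i'+z_i$, where $y_i'=\mathbb E_{N_{p_i}}y_{i-1}$. The variable $z_i$ is centered Gaussian and independent of $\mathcal G_{N_{p_i}}$. By (13) and (17), $\|z_i\|_2\ge ch_i$.

Set $\varphi_i=0$ up to a sufficiently large fixed index. After that index, define
$$\varphi_i(\theta)=c_0\Psi_i\,\chi_i(\theta)\sin\Big(\frac{\theta-y_i'}{h_i}\Big)\sin\Big(\frac{z_i}{h_i}\Big),\qquad\chi_i(\theta)=\min\{1,Q\tau_i^\sigma|\theta|\}.$$
We will choose $Q$ large and then $c_0$ small.

*The assumptions hold.* Here $u_s=-\varphi_i$ for $s\in I_i$. By (17),
$$\operatorname{Lip}(\varphi_i)\le c_0(Q+1)(m_i^*)^{-\kappa},\qquad|\varphi_i(\theta)|\le c_0(m_i^*)^{-\nu}\times\begin{cases}1,&B>0,\\Q|\theta|,&B=0.\end{cases}\tag{18}$$
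Taking $c_0(Q+1)\le1/2$ gives the stated convexity and smoothness of the losses.

The factor $\sin(z_i/h_i)$ is centered and independent of $\mathcal G_{N_{p_i}}$. Thus $\mathbb E_r\varphi_i(\theta)=0$ whenever $r\le N_{p_i}$ and $\theta$ is an $r$-measurable point. In particular, $\mathbb Eg_s(\theta)=\theta$ for fixed $\theta$.

Fix a window $I=\{r+1,\dots,r+m\}$, and let $k$ be the batch containing $r+1$. An index $s\in I\cap I_i$ can contribute to $\mathbb E_ru_I(\theta)$ only if $N_{p_i}<r$. This forces $k\le i<2k$, so $m_i^*\asymp m_k^*$. It also forces $s-r\le N_i-N_{p_i}\le Cm_k^*$. Hence at most $\min\{m,Cm_k^*\}$ indices contribute. For every $x\in[0,1]$,
$$\min\{m,Cm_k^*\}\,(m_k^*)^{-x}\le Cm^{1-x}.$$
Together with (18), the choices $x=\nu$ and $x=\kappa$ prove Assumptions 5 and 6.

*The drift has order $\Psi_i$.* Since $|\varphi_i|\le c_0\Psi_i$, equations (12) and (15) give $|d_{i-1}|\le Cc_0\Psi_i$ almost surely. Here $C$ does not depend on $c_0$ or $Q$. At the reference iterate,
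$$\varphi_i(y_{i-1})=c_0\Psi_i\,\chi_i(y_{i-1})\sin^2(z_i/h_i).$$
Because $z_i$ is Gaussian with $\|z_i\|_2\ge ch_i$,
$$\mathbb E\sin^2(z_i/h_i)=\tfrac12\big(1-\exp(-2\|z_i\|_2^2/h_i^2)\big)\ge c_1>0.$$
By (14), the Gaussian variable $y_{i-1}$ satisfies $\mathbb P(\chi_i(y_{i-1})<1)\le C/Q$. Choose $Q$ so that this probability is at most $c_1/2$. The Lipschitz bound in (18) now yields
$$\mathbb E\varphi_i(\theta_{i-1})\ge c_0\Psi_i\big(c_1/2-C(Q+1)c_0\big).$$
For small $c_0$, the right side is at least $c\Psi_i$. By (12) and (15), this proves (16) with $b_t=\Psi_t$.

**Step 4: conclusion.** Both $\tau_t^{-2\sigma}$ and $\Psi_t$ have the order of powers of $t$. Choose the construction corresponding to the larger one. Then (16) holds with $b_t=\tau_t^{-2\sigma}+\Psi_t$.

As in Section A.3, $\sum_{i\le t}n_ib_i\asymp N_tb_t\to\infty$. Hence $\mathbb E\bar\theta_t\ge cb_t$ and $\|\bar\theta_t-\bar y_t\|_2\le Cb_t$ for large $t$. For any centered random variable $Y$, it follows that
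$$\|\bar\theta_t-Y\|_2\ge\max\{cb_t,\ \|\bar y_t-Y\|_2-Cb_t\}\ge c'\big(b_t+\|\bar y_t-Y\|_2\big).$$
Take $Y=\bar\zeta_t$ and then $Y=0$, and apply (14). This gives the bounds on $R_t$ and $\bar\delta_t$. The same argument applied to $\theta_t$ and $y_t$ gives the bound on $\delta_t$. ∎

*Proof of Corollary 1.* Since $\lambda<1$, we have $\tau_t^{1-\sigma}/N_t=o(N_t^{-\sigma})$. Also, $\tau_t^{-2\sigma}=o(N_t^{-\sigma})$ exactly when $\lambda>1/2$. Theorems 2 and 3 give the general criterion.

Case 1 follows from (5), since either of its two conditions implies $\lambda>1/2$. In case 2, for large $t$, the maximum in (3) is attained at $m=\tau_t$ and equals $\tau_t^{-\sigma-\kappa}$. ∎

## B Verification of the Examples and the Minimax Rate

We use the following inequality of Peligrad, Utev and Wu (2007). If $(X_s)$ is a real, centered, stationary sequence adapted to a stationary filtration, and $S_m=X_1+\dots+X_m$, then
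$$\|S_m\|_4\le C\sqrt m\Big(\|X_1\|_4+\sum_{j\le m}j^{-3/2}\|\mathbb E_0S_j\|_4\Big).$$
In particular, for $X_1\in L^4$ and $\nu\in(0,1)\setminus\{1/2\}$,
$$\|\mathbb E_0X_k\|_4\le Ck^{-\nu}\quad\Longrightarrow\quad\|S_m\|_4\le Cm^{1-\min\{\nu,1/2\}}.\tag{19}$$
For vectors and matrices we apply this to each coordinate.

**Linear processes.** Replace the innovations up to time $r$ by independent copies. The Lipschitz property of $g$ gives
$$\Big\|\sup_\theta\big|\mathbb E_rg(\theta,Z_{r+k})-\nabla F(\theta)\big|\Big\|_4\le C\Big(\sum_{j\ge k}|c_j|^2\Big)^{1/2}\le Ck^{-\nu}.$$
Summing over $k\le m$ proves Assumption 5. Assumption 3 follows from (19), and Assumption 4(a) is immediate.

**Least squares.** Here $u_I(\theta)=\sum_{s\in I}(X_sX_s^\top-H)(\theta-\theta^*)$. The score is a centered linear function of $U_sU_s^\top$. Take $L_s=(1+|\theta^*|)|U_s|^2$ and $L=\mathbb EL_s$. Then (6) gives Assumptions 3 and 4(b). It gives Assumption 5 because $\Theta$ is bounded, and Assumption 6 by the Cauchy–Schwarz inequality.

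For Gaussian data with covariances $O(k^{-2\sigma})$, Isserlis' formula shows that the entries of $U_sU_s^\top$ also have covariances $O(k^{-2\sigma})$. This gives (6) in $L^2$. The $L^2$ and $L^4$ norms of Gaussian quadratic polynomials are equivalent, so (6) follows.

For the AR(1) process, $U_s$ consists of two consecutive values. The norm $\|\mathbb E_0[U_kU_k^\top]-\mathbb E[U_kU_k^\top]\|_4$ decays geometrically. Thus (19) gives (6) with $\sigma=1/2$.

**Mixing sequences.** A centered function of observation $r+k$ that is bounded by $M$ has conditional mean at most $2M\phi(k)$ given $\mathcal G_r$. Hence $|\mathbb E_r\xi_{r+k}|\le Ck^{-\nu}$, and (19) gives $\sigma=1/2$. Likewise, for fixed $\theta,\theta'$,
$$\big|\mathbb E_r[u_{r+k}(\theta)-u_{r+k}(\theta')]\big|\le Ck^{-\nu}|\theta-\theta'|.$$
Approximation by simple random variables extends this to $r$-measurable points. Summing over $k$ proves Assumptions 5 and 6 with $B=0$ and $\kappa=\nu$. Assumption 4(b) holds with constant $L_s$.

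**The minimax rate.** We recall the classical two-point argument. Take $g_s(\theta)=\theta-\theta^*-\zeta_s$, with $\zeta$ as in Section A.4, and reveal all innovations of index at most zero. Subtract their contribution and apply the filter $(1-x)^{1/2-\sigma}$. The first $N$ observations become
$$\epsilon_s+\theta^*\pi'_{s-1},\qquad \sum_k\pi'_kx^k=(1-x)^{-1/2-\sigma}.$$
Since $\pi_k'\asymp(k+1)^{\sigma-1/2}$, the Kullback–Leibler divergence between parameters at distance $\Delta$ is at most $C\Delta^2N^{2\sigma}$. Take $\Delta$ to be a small multiple of $N^{-\sigma}$. Le Cam's lemma then shows that every estimator has worst-case root-mean-square error at least $cN^{-\sigma}$.
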